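Claude

*Autonomous unpublished manuscript*

*Research Article*

# Reconstruction of Sparse Biological Networks from Noisy Responses to a Single Drug: A Smoothed Analysis

Signaling networks are inferred by fitting link weights to steady states measured after drug treatment. There are far fewer drugs than proteins, and the regressors are produced by the unknown network itself, so it is unclear when noisy data of this kind determine the network. In this paper, we show that one drug can suffice. The graph is unknown, may contain cycles, and has in-degree at most $k$. The response functions are known, analytic, and not polynomial. The weights are smoothed, either link by link or by two random gains per node. For fixed $k$ and fixed response functions, penalized least squares recovers every link and its sign with high probability in polynomial time. The required precision is polynomial in the network size, the inverse of the weakest first-order response, and the largest susceptibility after at most $2k$ knockouts. For tanh, $4k+1$ small doses are enough. For contractive tanh networks of this kind, polynomially many noisy measurements suffice if and only if every node lies within logarithmic distance of the drug. The exponents in our upper bounds are large.

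## 1. Introduction

In perturbation biology, cells are treated with drugs, protein levels are measured at steady state, and a system of differential equations with sigmoidal interactions is fitted to the data [1, 2]. The link weights are scored by a cost consisting of a squared error and a penalty on the number of links. The associated Gibbs distribution is approximated by belief propagation, following [3]. Choo and Kim [4] gave a sufficient condition for the convergence of this iteration on a network of two proteins and one drug. Convergence leaves open the question for which the method was designed: does a network of low cost have the links of the network that produced the data?

The difficulty is the shortage of drugs. Modular response analysis perturbs every node [5]. Sparse linear regression reduces the number of perturbations [6], and the links that a linear model can identify are characterized in [7]. In a linear model, however, a drug supplies one equation per node, however many doses are used. The response to one drug is then always explained by the network in which the drug acts directly on every protein.

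Nonlinearity is known to help when the data are exact. Recurrent and feedforward tanh networks are determined by their input-output behavior under suitable minimality conditions [8–10], and stable sampling of layered tanh networks is studied in [11]. Identifiability on a known graph has been studied with every node excited [12] and with partial excitation [13, 14]. For analytic models with $r$ parameters, $2r+1$ generic exact experiments are as informative as all experiments together [15]. As far as we know, none of this work gives a polynomial bound on the precision or running time needed to find an unknown nonlinear network with cycles from one input.

In this paper, we give such bounds. Two proteins may respond identically, so no worst-case guarantee is possible, and we use smoothed analysis [16]: the graph is arbitrary, but the weights carry a small amount of randomness. We prove that the dose-response curves of any bounded number of responding nodes are linearly independent with a polynomial margin, provided that the network and its small knockouts have polynomially bounded susceptibility (Theorem 7). For bounded in-degree, minimizing the cost of [1, 4], in its linearized form and over real weights, then returns the true links. It also detects the nodes that have unmeasured parents (Theorem 8). For contractive tanh networks of bounded in-degree, logarithmic depth is necessary and sufficient for polynomial sample size (Theorems 11 and 12). Without sparsity or contraction, polynomially many digits of the steady states suffice for smoothed tanh networks in which the drug reaches every node (Theorem 13).

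The subset regression that we analyze is essentially that of [6]. Combining a certificate that a polynomial is nonzero with anticoncentration is standard in smoothed analysis; see [17] for robust linear independence and [18] for Hamiltonian learning with limited control. Lemmas 2 and 3 are elementary relatives of the Carbery–Wright inequality [19] and the fractional moment method [20]. The new step is an induction that knocks out a set of nodes and restores them one at a time. It controls feedback through the rest of the network by polynomials whose degree does not depend on the network size. No knockout is performed experimentally.

## 2. Preliminaries

The network has protein nodes $1,\dots,n$ and a drug node $0$, whose value $x_0=u$ is the dose. A fixed mixture of drugs counts as one drug. No link enters node $0$, and no link joins a node to itself. If there is a link from $j$ to $i$, we call $j$ a *parent* of $i$ and denote its weight by $w_{i,j}$; otherwise $w_{i,j}=0$. The dynamics is

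$$
\frac{dx_i}{dt}=\phi_i(z_i)-x_i,\qquad z_i=\sum_{j=0}^{n}w_{i,j}x_j\qquad(1\le i\le n). \tag{1}
$$

The model in [4] has $\phi_i=\tanh$. Put $W=(w_{i,j})_{1\le i,j\le n}$ and $b=(w_{i,0})_{1\le i\le n}$. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm.

Fix $L\ge2$ and an integer $m\ge1$. We use two hypotheses.

**(H1)** The response functions are real power series $\phi_i(s)=s+\sum_{r\ge2}\phi_{i,r}s^r$ with $|\phi_{i,r}|\le L^{r-1}$. There are integers $1=J_0<J_1<\dots<J_m=J$ such that, for every $i$ and $1\le s\le m$, some $r\in(J_{s-1},J_s]$ satisfies $|\phi_{i,r}|\ge L^{-r}$.

**(H2)** The graph is fixed and arbitrary, and one of the following holds.

- **(A)** The link weights are independent random variables.
- **(B)** $w_{i,j}=t_iw^0_{i,j}g_j$, where the numbers $w^0_{i,j}$ are arbitrary, $g_0=1$, and $t_1,\dots,t_n,g_1,\dots,g_n$ are independent positive random variables.

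Each of the independent variables has absolute value at most $L$ and a density bounded by $L$. Almost surely, every link satisfies $1/L\le|w_{i,j}|\le L$.

*Remark 1.* Every finite family of nonpolynomial analytic functions with $\phi(0)=0$ and $\phi'(0)=1$ satisfies (H1) for suitable $J$ and $L$. For odd $r$, the $r$th Taylor coefficient of tanh has absolute value $2(2/\pi)^{r+1}\sum_{p\ge0}(2p+1)^{-r-1}\in[2^{-r},1]$. So tanh satisfies (H1) with $J_s=2s+1$. Model (B) covers every network with weights $w^0_{i,j}\in\{-1,0,1\}$, provided that each protein has a slightly random sensitivity $t_i$ and potency $g_i$. These gains need not be known, and the signs of the $w_{i,j}$ determine $w^0$.

If $I-W$ is invertible, (1) has a unique analytic branch of steady states $x(u)$ with $x(0)=0$. This branch is what is measured. Its first-order response is

$$
\xi=x'(0)=(I-W)^{-1}b. \tag{2}
$$

For $K\subset\{1,\dots,n\}$, the *knockout* of $K$ holds the nodes of $K$ at zero and drops their equations. Its matrix $W^K$ is $W$ without the rows and columns in $K$. Its steady state is written

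$$
x_j^K(u)=\sum_{r\ge1}c^K_{j,r}u^r,\qquad x_0^K=u,\qquad x_j^K=0\quad(j\in K). \tag{3}
$$

Under (H2), each $\det(I-W^K)$ is a polynomial in the independent variables with constant term $1$. So all these series exist almost surely. The first-order input to a knocked-out node and the *susceptibility* are

$$
h_i^K=\sum_{j=0}^n w_{i,j}c^K_{j,1}\quad(i\in K),\qquad \kappa_s=\max_{|K|\le s}\|(I-W^K)^{-1}\|. \tag{4}
$$

The *depth* is the largest directed distance from the drug to a protein. The network is *contractive* if $\|W\|\le\gamma<1$ almost surely, in which case $\kappa_s\le1/(1-\gamma)$ for all $s$. A contractive tanh network has exactly one steady state at each dose.

## 3. Results

Constants hidden in $O(\cdot)$ are absolute unless stated otherwise.

### 3.1. Small Values of Random Polynomials

In this subsection, $Y_1,\dots,Y_N$ are independent, satisfy $|Y_a|\le L$, and have densities bounded by $L$. The real polynomial $P$ has a coefficient of absolute value $c>0$.

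**Lemma 2.** *If $P$ has total degree at most $D$, where $D\ge1$, then for $0<\eta\le1$*

$$
\Pr\left\{|P(Y)|<\frac c2\left(\frac{\eta}{3DNL}\right)^{D}\right\}\le2D^2L\eta. \tag{5}
$$

*Proof.* Write $P=\sum p_\alpha Y^\alpha$ and $B=3DNL$. Choose $\alpha$ to maximize $|p_\alpha|B^{|\alpha|}$. Then $|p_\alpha|\ge cB^{-D}$ and $|p_{\alpha+\alpha'}|\le|p_\alpha|B^{-|\alpha'|}$. Since $\binom{\alpha+\alpha'}{\alpha}\le D^{|\alpha'|}$ when $|\alpha+\alpha'|\le D$, on $[-L,L]^N$ we have

$$
\frac{|\partial^\alpha P|}{\alpha!}\ge|p_\alpha|\Big(1-\sum_{s\ge1}(DNL/B)^s\Big)=\frac{|p_\alpha|}2=:\theta .
$$

Take polynomials $f_0=\partial^\alpha P,f_1,\dots,f_{|\alpha|}=P$ such that $f_{s-1}$ is a first partial derivative of $f_s$. The event in (5) implies $|P|<\eta^{|\alpha|}\theta$. Hence, for some $s$,

$$
|f_{s-1}|\ge\eta^{s-1}\theta,\qquad |f_s|<\eta^s\theta .
$$

Fix all variables except the one in which $f_s$ is differentiated. The line splits into at most $D$ intervals on which $f_s$ is monotone. On each of them, the two inequalities hold on a set of measure at most $2\eta$. So they hold with probability at most $2DL\eta$, and summing over $s$ gives (5). □

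**Lemma 3.** *If $P$ has degree at most one in each variable, then for $\eta>0$*

$$
\Pr\{|P(Y)|<\eta\}\le(4L)^N(\eta/c)^{1/2}. \tag{6}
$$

*Proof.* The density bound gives $\mathbb E|Y_N-y|^{-1/2}\le2\sqrt{2L}$ for every real $y$. Let $p_0,p_1$ be real and $q=\max(|p_0|,|p_1|)>0$. If $|p_1|\ge q/(2L)$, it follows that

$$
\mathbb E|p_0+p_1Y_N|^{-1/2}\le4Lq^{-1/2}.
$$

Otherwise $|p_0+p_1Y_N|\ge q/2$, and the same bound holds. Induction on $N$ gives $\mathbb E|P|^{-1/2}\le(4L)^Nc^{-1/2}$, and Markov's inequality gives (6). □

### 3.2. Taylor Coefficients of the Steady State

By (H1), $\psi_i(s)=\phi_i(s)-s$ satisfies

$$
|\psi_i(s)|\le2L|s|^2,\qquad|\psi_i'(s)|\le6L|s|\qquad(|s|\le1/(2L)). \tag{7}
$$

We write $\phi_i^{-1}$ for the inverse of $\phi_i$ restricted to the real interval $|s|\le1/(12L)$. By (7), it is defined and $2$-Lipschitz on $|y|\le1/(24L)$.

**Lemma 4.** *Suppose that $\|(I-W)^{-1}\|\le\kappa$, $\kappa\ge1$, and $\Lambda\ge10n\kappa L$. Then $x(u)$ is holomorphic for $|u|<\Lambda^{-4}$, where $\|x(u)\|\le\Lambda^{-3}$. For real $u$ in this disc, $z_i(u)=\phi_i^{-1}(x_i(u))$.*

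*Proof.* Steady states are fixed points of

$$
x\mapsto(I-W)^{-1}\{bu+\psi(Wx+bu)\}.
$$

On the complex ball $\|x\|\le\Lambda^{-3}$ we have $|z_i|\le nL\Lambda^{-3}<1/(12L)$. By (7), the map has Lipschitz constant at most $6\kappa n^2L^3\Lambda^{-3}<1/2$. Its values have norm at most $\kappa L\Lambda^{-4}+2\kappa n^2L^3\Lambda^{-6}<\Lambda^{-3}$. Its iterates from $0$ are therefore holomorphic in $u$ and converge uniformly to $x(u)$. □

The next lemma describes the effect of restoring one node.

**Lemma 5.** *Let $i\in K$ and $K'=K\setminus\{i\}$, and suppose that $I-W^K$ is invertible. Regard the weights of the links entering or leaving $i$ as indeterminates, and put*

$$
\Delta=\frac{\det(I-W^{K'})}{\det(I-W^K)}=1-\sum_{j,l\notin K\cup\{0\}}w_{i,j}\,[(I-W^K)^{-1}]_{j,l}\,w_{l,i}. \tag{8}
$$

*(i) For all $j$ and $r\ge1$, $\Delta^{2r-1}c^{K'}_{j,r}$ is a polynomial of total degree at most $7r$.*

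*(ii) If the weights leaving $i$ are zero, then $\Delta=1$ and $c^{K'}_{j,r}=c^K_{j,r}$ for $j\ne i$. Moreover, $c^{K'}_{i,r}$ is a polynomial of degree at most $r$ in the weights entering $i$, and its part of degree $r$ is $\phi_{i,r}(h_i^K)^r$.*

*Proof.* Identity (8) is the Schur complement formula. Put $G=(I-W^{K'})^{-1}$. A cofactor of $I-W^{K'}$ is affine in row $i$ and in column $i$, so the entries of $\Delta G$ are polynomials of degree at most $2$.

Restrict all vectors to the proteins outside $K'$. Let $c_r$ and $\zeta_r$ be the coefficients of $u^r$ in $x^{K'}$ and in the corresponding vector $z$. Then $c_1=Gb$ and $\zeta_1=W^{K'}c_1+b$. For $r\ge2$,

$$
c_r=G\sum_{p=2}^r\ \sum_{r_1+\dots+r_p=r}\phi_{\cdot,p}\,\zeta_{r_1}\cdots\zeta_{r_p},\qquad \zeta_r=W^{K'}c_r, \tag{9}
$$

where the products are taken coordinatewise.

We claim that $\Delta^{2r-1}c_r$ and $\Delta^{2r-1}\zeta_r$ are polynomials of degrees at most $7r-4$ and $7r-3$, respectively. This holds for $r=1$. After multiplication by $\Delta^{2r-1}$, a term of (9) becomes

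$$
(\Delta G)\,\Delta^{p-2}\,\phi_{\cdot,p}\prod_{a=1}^p\Delta^{2r_a-1}\zeta_{r_a}.
$$

By induction, its degree is at most $2+2(p-2)+7r-3p\le7r-4$. This proves the claim and (i), the cases $j=0$ and $j\in K'$ being immediate.

If no link leaves $i$, the other nodes satisfy the equations of the knockout of $K$, and $x_i^{K'}=\phi_i(\sum_jw_{i,j}x_j^K)$. Expanding this series gives (ii). □

**Lemma 6.** *If $I-W$ and $I-W^K$ are invertible and $K\neq\emptyset$, then*

$$
\max_{i\in K}|\xi_i|\le\|(I-W)^{-1}\|\,\max_{i\in K}|h_i^K|. \tag{10}
$$

*Proof.* Let $v=(c^K_{j,1})_{1\le j\le n}$, and extend $h^K$ by zero outside $K$. Then $(I-W)v=b-h^K$, so $\xi-v=(I-W)^{-1}h^K$. Since $v$ vanishes on $K$, (10) follows. □

### 3.3. Linear Independence of the Dose-Response Curves

Given $\kappa\ge1$ and $\rho,\delta\in(0,1]$, define

$$
\Lambda=\frac{10n\kappa L}{\rho\delta},\qquad\tau=\Lambda^{-C_0J^4},\qquad\mu=\tau^{2J},\qquad u_\nu=\nu\tau\quad(1\le\nu\le J), \tag{11}
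$$

where $C_0$ is a sufficiently large absolute constant.

**Theorem 7.** *Assume (H1) and (H2). Outside an event of probability at most $\delta$, the following holds whenever $\kappa_m\le\kappa$. For every set $S$ of at most $m$ proteins with $|\xi_j|\ge\rho$ for all $j\in S$, and every real vector $a$ indexed by $S\cup\{0\}$,*

$$
\max_{1\le\nu\le J}\Big|\sum_{j\in S\cup\{0\}}a_jx_j(u_\nu)\Big|\ge\mu\|a\|. \tag{12}
$$

*Proof.* Note that $m<J\le\Lambda^J$.

*Step 1 (restoring one node).* Fix a sequence $(i_1,\dots,i_p)$ of distinct proteins, with $p\le m$. Put $i_0=0$ and $r_0=1$. For $s\geq1$, choose $r_s\in(J_{s-1},J_s]$ with $|\phi_{i_s,r_s}|\ge L^{-r_s}$. Define

$$
K_s=\{i_{s+1},\dots,i_p\},\qquad A_s=\det\big[c^{K_s}_{i_q,r_t}\big]_{0\le q,t\le s}\qquad(0\le s\le p). \tag{13}
$$

Thus $A_0=1$, and $A_p$ is a minor of Taylor coefficients of the intact network.

Fix $s\ge1$, and write $i=i_s$ and $K=K_{s-1}$. In model (A), the *incoming* and *outgoing variables* of $i$ are the weights entering and leaving $i$. In model (B), they are $t_i$ and $g_i$. Condition on all other variables. This fixes the knockout of $K$, and in particular $A_{s-1}$. The weights entering $i$ are now linear forms in at most $n$ incoming variables. The weights leaving $i$ are linear forms in at most $n$ outgoing variables.

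Let $\Delta_s$ be the quantity (8), and put

$$
P_s=\Delta_s^{\,e_s}A_s,\qquad e_s=\sum_{t=0}^s(2r_t-1)\le2J^2 .
$$

Applying Lemma 5(i) to each column shows that $P_s$ is a polynomial of degree at most $D=7J^2$ in these variables.

Set the outgoing variables to zero in this polynomial. By Lemma 5(ii), only the last row of the determinant then depends on the incoming variables. In that row, only the last entry can have degree $r_s$, and its cofactor is $A_{s-1}$. So the part of degree $r_s$ is

$$
\phi_{i,r_s}\,(h_i^K)^{r_s}\,A_{s-1}. \tag{14}
$$

Write $h_i^K=\sum_q\gamma_qY_q$, where the $Y_q$ are the incoming variables and the $\gamma_q$ are fixed by the conditioning. By (14), the coefficient of $Y_q^{r_s}$ in $P_s$ is $\phi_{i,r_s}\gamma_q^{r_s}A_{s-1}$. At the realized values, $\max_q|\gamma_q|\ge|h_i^K|/(nL)$. Lemma 2 therefore shows that, with probability at least $1-2D^2L\eta$,

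$$
|\Delta_s|^{e_s}|A_s|\ge\frac12L^{-r_s}\left(\frac{|h_i^K|}{nL}\right)^{r_s}\left(\frac{\eta}{6DnL}\right)^{D}|A_{s-1}|. \tag{15}
$$

If all these coefficients vanish, (15) is trivial.

Take $\eta=\delta/(2D^2Lm^2n^m)$. There are at most $m^2n^m$ choices of the sequence and of $s$. So, outside an event of probability at most $\delta$, (15) holds for all of them. With this choice, $\eta/(6DnL)\ge\Lambda^{-O(J)}$.

*Step 2 (choice of the order).* Suppose that all inequalities (15) hold and that $\kappa_m\le\kappa$. Let $S$ be as in the statement and $p=|S|$. Start with $K_0=S$. By Lemma 6, some $i_s\in K_{s-1}$ satisfies $|h_{i_s}^{K_{s-1}}|\ge\rho/\kappa$. Remove it to obtain $K_s$, and continue.

Step 1 covers every sequence, so it covers this one. By (8), $|\Delta_s|\le1+nL^2\kappa\le\Lambda^2$. Thus (15) gives $|A_s|\ge\Lambda^{-O(J^3)}|A_{s-1}|$, and so

$$
|A_p|\ge\Lambda^{-O(J^4)}. \tag{16}
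$$

*Step 3 (from coefficients to doses).* Normalize $\|a\|=1$, and write $f(u)=\sum_ja_jx_j(u)=\sum_{r\ge1}f_ru^r$. By Lemma 4 and Cauchy's estimate, $|f_r|\le\Lambda^{4r}$, and the entries of the matrix defining $A_p$ are at most $\Lambda^{4J}$ in absolute value. Cramer's rule and (16) give an absolute constant $C_1$ with

$$
\max_{r\le J}|f_r|\ge\Lambda^{-C_1J^4}. \tag{17}
$$

Let $F(v)=\sum_{r=1}^Jf_r\tau^rv^r$. For large $C_0$ we have $J\tau\Lambda^4\le1/2$, and hence $|f(u_\nu)-F(\nu)|\le2(J\tau\Lambda^4)^{J+1}$.

For interpolation at $0,1,\dots,J$, the coefficients of the $\nu$th Lagrange polynomial are at most $(J+1)\binom J\nu$ in absolute value. These bounds sum to at most $4^J$. Since $F(0)=0$, we obtain

$$
\Lambda^{-C_1J^4}\tau^J\le4^J\Big(\max_\nu|f(u_\nu)|+2(J\Lambda^4)^{J+1}\tau^{J+1}\Big).
$$

For large $C_0$, the last term contributes at most half of the left side. Therefore

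$$
\max_\nu|f(u_\nu)|\ge\tfrac12\,4^{-J}\Lambda^{-C_1J^4}\tau^J\ge\tau^{2J},
$$

which is (12). □

### 3.4. Reconstruction of the Links

Suppose that every node has at most $k$ parents, counting the drug, where $1\le k\le n$. Let $V$ be the set of measured proteins. The data are numbers $\hat x_j^\nu$ with

$$
|\hat x_j^\nu-x_j(u_\nu)|\le\varepsilon\qquad(j\in V\cup\{0\},\ 1\le\nu\le J). \tag{18}
$$

The errors may be chosen adversarially. For $i\in V$ and a real vector $v$ indexed by $(V\cup\{0\})\setminus\{i\}$, put

$$
E^\nu(v)=\phi_i^{-1}(\hat x_i^\nu)-\sum_jv_j\hat x_j^\nu,\qquad
\mathrm{Cost}_i(v)=\beta\|E(v)\|_2^2+\lambda\|v\|_0, \tag{19}
$$

where $\|v\|_0$ counts the nonzero entries. This is the cost of [4] with the linearized error used there.

Let $\hat w_i$ minimize (19) subject to $\|v\|_0\le k$. It is found by solving at most $(n+1)^k$ least-squares problems, each with $J$ equations and at most $k$ unknowns. Let $w_i=(w_{i,j})_j$ be the true row. We extend all such vectors by zero.

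**Theorem 8.** *Assume (H1) with $m=\min(2k,n)$, and (H2). Choose $\beta,\lambda>0$ with $\lambda/\beta=\mu^2/\Lambda^2$, and let $\varepsilon\le\mu^2$. Suppose that $\kappa_m\le\kappa$, and that $|\xi_j|\ge\rho$ for every protein $j$ that is measured or is a parent of a measured protein. Then, outside the exceptional event of Theorem 7, every $i\in V$ satisfies the following.*

*(i) If all parents of $i$ belong to $V\cup\{0\}$, then $\mathrm{Cost}_i(\hat w_i)<(k+1)\lambda$. The vector $\hat w_i$ has exactly the support and signs of $w_i$, and*

$$
\|\hat w_i-w_i\|\le4\sqrt J\,\Lambda\varepsilon/\mu. \tag{20}
$$

*(ii) If $i$ has an unmeasured parent, then $\mathrm{Cost}_i(\hat w_i)>(k+1)\lambda$.*

*Proof.* For the proof only, put $\hat x_j^\nu=x_j(u_\nu)$ for unmeasured $j$, so that $E(w_i)$ is defined. Lemma 4 and (18) show that $\phi_i^{-1}(\hat x_i^\nu)$ is defined and that

$$
|E^\nu(w_i)|\le(2+kL)\varepsilon\le\Lambda\varepsilon. \tag{21}
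$$

Let $\|v\|_0\le k$ and $a=v-w_i$. The support of $a$ contains at most $m$ proteins, all with $|\xi_j|\ge\rho$. Theorem 7 gives

$$
\max_\nu\Big|\sum_ja_j\hat x_j^\nu\Big|\ge\big(\mu-(n+1)\varepsilon\big)\|a\|\ge\frac\mu2\|a\|.
$$

Combining this with (21), we have

$$
\|v-w_i\|\le\frac2\mu\big(\|E(v)\|_2+\Lambda\varepsilon\big). \tag{22}
$$

In particular,

$$
\mathrm{Cost}_i(v)\le(k+1)\lambda\quad\Longrightarrow\quad\|v-w_i\|\le\frac{2\sqrt{k+1}}\Lambda+2\Lambda\mu<\frac1L. \tag{23}
$$

If $i$ has an unmeasured parent, every admissible $v$ differs from $w_i$ by at least $1/L$ at that parent. This proves (ii).

Otherwise, put $k_i=\|w_i\|_0$. By (21),

$$
\mathrm{Cost}_i(w_i)\le(k_i+J\Lambda^4\mu^2)\lambda<(k_i+1)\lambda .
$$

Hence $\|\hat w_i\|_0\le k_i$. By (23), $\hat w_i$ has the correct nonzero sign at each of the $k_i$ true parents, so the supports coincide. Minimality now gives $\|E(\hat w_i)\|_2\le\|E(w_i)\|_2\le\sqrt J\Lambda\varepsilon$, and (22) yields (20). □

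*Remark 9.* In case (i), the Gibbs distribution also selects the true links. Let $\mathcal W\ni0$ be a finite set within distance $\mu^2$ of every point of $[-L,L]$. Give each $v$ with entries in $\mathcal W$ a probability proportional to $\exp(-\mathrm{Cost}_i(v))$, with no restriction on $\|v\|_0$.

Rounding $w_i$ gives a vector of cost at most $(k_i+\frac12)\lambda$. By (23), a vector with $s$ nonzero entries and a wrong sign pattern has cost at least $\lambda\max(s,k_i+1)$. There are at most $(n|\mathcal W|)^s$ such vectors. Summing over $s$, the probability of a wrong sign pattern is at most $3(n|\mathcal W|)^{k+1}e^{-\lambda/2}$.

### 3.5. A Necessary and Sufficient Condition for Polynomial Sample Size

We next bound the weakest response in terms of the graph. Signals along different paths may cancel, so the length of one path does not give a deterministic bound.

**Lemma 10.** *Assume (H2), in-degree at most $k$, and depth at most $\ell$. For $\kappa\ge1$ and $\delta\in(0,1]$, put*

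$$
N=(k+1)\ell,\qquad\rho=(\delta/n)^2(7kL^3\kappa)^{-2N}. \tag{24}
$$

*Then $\Pr\{\kappa_N\le\kappa\text{ and }\min_i|\xi_i|<\rho\}\le\delta$.*

*Proof.* Fix $i$ and a shortest path $0\to j_1\to\dots\to j_p=i$. Let $\Pi=\{j_1,\dots,j_p\}$.

- In model (A), let $Q=\Pi$, and let $Y$ consist of the weights entering $\Pi$.
- In model (B), let $Q$ consist of $\Pi$ and its protein parents, and let $Y=(g_j)_{j\in Q}$.

In both cases, $Q$ and $Y$ have at most $N$ members, and $W^Q$ does not involve $Y$. Condition on all other variables, and put

$$
\Delta=\frac{\det(I-W)}{\det(I-W^Q)},\qquad P(Y)=\Delta\,\xi_i .
$$

By Cramer's rule, $P$ is a fixed multiple of the determinant of $I-W$ with column $i$ replaced by $b$. So $P$ has degree at most one in each variable.

In model (A), set to zero the variables that are not weights on the path. In model (B), set $g_j=0$ for $j\in Q\setminus\Pi$. No protein outside $\Pi$ then acts on $\Pi$, so the determinant is block triangular. The block outside $\Pi$ has determinant $\det(I-W^Q)$.

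A shortest path has no forward shortcuts. Expanding the block on $\Pi$ along its last column therefore gives

$$
P=w_{j_1,0}\,w_{j_2,j_1}\cdots w_{j_p,j_{p-1}}.
$$

Thus the polynomial $P$ has a coefficient equal to $1$ in model (A), and a coefficient of absolute value at least $L^{-2\ell}$ in model (B).

The number $\Delta$ is the determinant of a Schur complement of order $|Q|$. When $\kappa_N\le\kappa$, this matrix has norm at most $1+kL+k^2L^2\kappa\le3k^2L^2\kappa$. Hence $|\Delta|\le(3k^2L^2\kappa)^N$. Lemma 3 gives

$$
\Pr\{\kappa_N\le\kappa,\ |\xi_i|<\rho\}\le(4L)^NL^\ell(3k^2L^2\kappa)^{N/2}\rho^{1/2}\le\delta/n .
$$

Summing over $i$ completes the proof. □

From now on, an *experiment* applies one dose and measures all $n$ proteins with independent $\mathcal N(0,\sigma^2)$ errors, where $\sigma>0$. Theorem 8 and Lemma 10 give our main result.

**Theorem 11.** *Assume (H1) with $m=\min(2k,n)$, and (H2). Suppose that the network has in-degree at most $k$ and depth at most $\ell$, and is contractive with constant $\gamma$. There is $C=C(k,J,L,\gamma)$ such that, for every $\delta\in(0,1/2)$, at most*

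$$
(1+\sigma^2)\,(ne^{\ell}/\delta)^{C} \tag{25}
$$

*experiments at $J$ doses of the single drug determine all links and their signs, and all weights to within $\delta$, with probability at least $1-\delta$. The computation consists of averaging and at most $(n+1)^{k+1}$ least-squares problems. For tanh, $J\le4k+1$.*

*Proof.* Take $\kappa=1/(1-\gamma)$. Use $\delta/3$ in place of $\delta$ in (11) and (24). Then $1/\mu\le(ne^\ell/\delta)^{C'}$, where $C'$ depends only on $k,J,L,\gamma$.

Repeat each dose $\lceil2\sigma^2\mu^{-4}\log(6nJ/\delta)\rceil$ times and average. By the Gaussian tail bound, (18) holds with $\varepsilon=\mu^2$ except with probability $\delta/3$. Lemma 10 and Theorem 7 each exclude another event of probability at most $\delta/3$. Now apply Theorem 8 with $V=\{1,\dots,n\}$. The bound (20) is at most $4\sqrt J\Lambda\mu\le\delta$. □

Neither the exponential dependence on depth nor the polynomial dependence on size can be removed.

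**Theorem 12.** *Let $\phi_i=\tanh$, and consider any procedure that uses $M$ experiments with arbitrary, adaptively chosen doses.*

*(i) Take any network with $\|W\|\le\gamma<1$ and a node $j$ at distance $\ell$ from the drug. Form a second network by reversing the signs of the links entering $j$. If the procedure distinguishes the two with probability at least $3/4$ under each, then*

$$
M\ge\frac{\sigma^2(1-\gamma)^2\gamma^{2-2\ell}}{4n}. \tag{26}
$$

*(ii) For odd $n\ge3$, there is a family of networks satisfying (A), with $k=1$, depth $2$, $\gamma=1/2$, and $L=4$, on which success probability $3/4$ requires $M\ge4\sigma^2(n-1)^2$.*

*Proof.* Suppose that the steady states of two networks are within Euclidean distance $d$ at every dose. The chain rule bounds the Kullback–Leibler divergence of the observations by $Md^2/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $d\sqrt M/(2\sigma)$.

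(i) Every protein satisfies $|x_i|\le1$. A node at distance at least $s+1\geq2$ has all its parents at distance at least $s$. Induction gives $|x_j|\le\gamma^{\ell-1}$ at every dose.

The steady state of the first network solves the equations of the second, except for an error $2|x_j|$ in equation $j$. By contraction, the two steady states differ by at most $2\gamma^{\ell-1}/(1-\gamma)$ in each coordinate. So we may take $d=2\sqrt n\,\gamma^{\ell-1}/(1-\gamma)$. Success requires total variation distance at least $1/2$, which gives (26).

(ii) Let the drug be the only parent of nodes $1,\dots,n-1$. Let node $n$ have one parent, chosen uniformly among these nodes. All weights are independent and uniform on $[1/4,1/2]$. Reveal their values to the procedure, but not the parent of $n$.

Sort the first $n-1$ nodes by weight and pair consecutive ones. The average gap within a pair is at most $1/(2(n-1))$. For $w\ge1/4$ we have $|\partial_w\tanh(wu)|\le2$ at all $u$. So exchanging the parent within a pair changes only $x_n$, and by at most the gap. Even if the pair is revealed, the probability of naming the parent is at most $\frac12+\sqrt M/(8\sigma(n-1))$. □

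The total variation bound in (i) holds for every value of the weights, and sign reversal preserves (H2). So (26) also applies to smoothed networks. For fixed $k,L,\gamma,\sigma$, a family of contractive tanh networks satisfying (H2), together with its sign reversals, can therefore be reconstructed from polynomially many experiments exactly when its depth is $O(\log n)$.

If precision is counted in digits, sparsity and contraction can both be dropped.

**Theorem 13.** *Let $\phi_i=\tanh$, assume (H2), and suppose only that every protein is reachable from the drug. With probability at least $1-\delta$, all links and their signs are recovered by $n$ ordinary least-squares problems from the values of $x(u)$ at $2n+1$ doses. The number of binary digits required is polynomial in $n$, $\log L$, and $\log(1/\delta)$.*

*Proof.* Each $\det(I-W^K)$ has constant term $1$. It has degree at most one in each weight in model (A), and in each $g_j$, given the $t_i$, in model (B). By Lemma 3 and a union bound over $K$, with probability at least $1-\delta/3$,

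$$
|\det(I-W^K)|\ge(\delta/3)^24^{-n}(4L)^{-2n^2}\quad\text{for all }K.
$$

All cofactors are at most $(2nL)^n$ in absolute value. Hence $\kappa_n\le\kappa$ for a deterministic $\kappa$ whose logarithm is polynomial in $n$, $\log L$, and $\log(1/\delta)$.

Apply Lemma 10 with $k=\ell=n$ and Theorem 7 with $m=n$ and $J=2n+1$, each with $\delta/3$. Then $\log(1/\mu)$ is also polynomial. Take $\varepsilon=\mu^2$. Since $k=n$, inequality (22) holds for every $v$. The unpenalized least-squares solution is therefore within $4\sqrt J\Lambda\mu<1/(2L)$ of $w_i$. Its entries exceeding $1/(2L)$ in absolute value are exactly the links. □

## 4. Numerical Examples

We evaluate the determinant (13) exactly in two small tanh networks, using the sequence $(i_1,i_2)=(1,2)$ and the orders $1,3,5$.

*Example 14 (a feedback loop).* Consider the following case of the three-node network of [4]:

$$
x_1=\tanh(u+cx_2),\qquad x_2=\tanh(ax_1),\qquad ac\ne1 .
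$$

At first order, both responses are proportional to $u$, and the loop is invisible. With $y=x_1$ as the parameter, the coefficient vectors of $u+cx_2$, $x_1$, and $x_2$ are

$$
(1,\tfrac13,\tfrac15),\qquad(1,0,0),\qquad(a,-\tfrac13a^3,\tfrac2{15}a^5).
$$

Since $y=u/(1-ac)+\cdots$ is odd in $u$, returning to $u$ multiplies their determinant by $(1-ac)^{-9}$. Thus

$$
A_2=-\frac{a^3(2a^2+3)}{45(1-ac)^9}.
$$

For $a=1/2$ and $c=-1$, this is about $-2.53\times10^{-4}$. When the outgoing weight $c$ is zero, the coefficient of $a^5$ is $-2/45$. This equals $\frac2{15}A_1$ with $A_1=-\frac13$, as (14) predicts.

*Example 15 (the need for smoothing).* Let $x_1=\tanh(au)$ and $x_2=\tanh(a'u)$. Then

$$
A_2=\tfrac2{45}\,a^3a'^3(a^2-a'^2).
$$

For $a=a'=1$ the two curves coincide, and no amount of data reveals which of the two nodes is the parent of a third. So Theorem 11 fails for unsmoothed weights. Independent sensitivities $t_1,t_2$ separate the curves.

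## 5. Conclusions and Future Work

For smoothed networks of bounded in-degree with known nonpolynomial analytic response functions, we have shown that the responses to one drug determine all links at polynomial precision. This holds whenever the responses are not too weak and small knockouts do not make the network too susceptible. For contractive tanh networks, logarithmic depth is the exact condition for polynomial sample size.

The result is a complexity guarantee and not yet an experimental design. The doses in (11) are polynomially small, and the exponent $O(J^5)$ in the precision is presumably far from optimal. We have not shown that belief propagation finds the minimizer of (19), which we compute by enumerating supports. Unmeasured parents are detected but not reconstructed. It remains to determine the optimal exponents and how they fall as more drugs become available.
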